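# The Price of Loss Correction for Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A popular way to learn from noisy labels is to correct the loss of each example so that the average estimates the clean empirical risk. Unbiased corrections can have very large variance, and several methods, including Class-Wise Denoising, look for more efficient ones. How efficient can a correction be, and could an entirely different estimator do much better? This paper answers both questions for each individual dataset of $n$ examples in $C$ classes. We prove that: 1) For every hypothesis class, loss and flip matrix, some corrected loss comes within a factor $\mathcal O(C\log n)$ of the minimax error over all risk estimators. For symmetric losses such as the 0-1 loss, the same holds for the minimax excess risk; 2) The logarithm in the estimation bound is necessary, already for two classes; and 3) For the centroid, the logarithm disappears, and a semidefinite program gives an estimator within a factor $56C^2$ of the minimax mean squared error. These guarantees are independent of the dimension, the size of the hypothesis class, and the conditioning of the flip matrix, which may be singular.

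**Index Terms**—Label noise, Loss correction, Centroid estimation, Minimax optimality.

## 1 Introduction

Training labels are often wrong, so a learner cannot evaluate the risk that it wants to minimize. Existing remedies fall into three groups. The first selects the examples that appear to be clean [2]. The second uses losses that are insensitive to noise [3]. The third, *loss correction*, uses the flip rates to build a loss whose average over the noisy sample estimates the clean risk [4], [5]. For many losses, the labels enter the risk only through the centroid of the data, and loss correction becomes centroid estimation [1], [6], [7], [8].

The standard correction is unbiased. It inverts the flip matrix, so its variance is large when this matrix is poorly conditioned. Gong *et al.* [1] proposed Class-Wise Denoising (CWD) to reduce the variance, and asked whether an estimator with a stronger efficiency guarantee exists. Although CWD is presented as unbiased, it is in fact a shrinkage rule. For balanced classes and a symmetric flip rate $\eta$, it multiplies the noisy centroid by $(1+\eta)/(1-\eta)$, while unbiasedness requires the larger factor $1/(1-2\eta)$. Once bias is allowed, there is no reason to stop at rescaling, or even at estimators that are sums over examples. The proper benchmark is the best possible estimator for the dataset at hand.

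Therefore, in this paper, we compare loss correction with *all* estimators, separately for every dataset, hypothesis class, loss and flip matrix. We call the ratio of the two optimal errors the *price of loss correction*.

Earlier optimality results for label noise do not determine this ratio. Van Rooyen and Williamson [9] give an upper bound through the inverse of the flip matrix and a lower bound through its contraction coefficient, and the two need not match. Zhu *et al.* [10] give nearly matching worst-case bounds for instance-dependent noise.

The closest results come from statistics. For a *single* linear functional, affine estimators are nearly minimax in great generality [11], [12], [13]. Applying these results to every hypothesis with a union bound can, however, lose a power of $n$. For vectors in Gaussian noise, linear estimators are optimal up to a constant on boxes under coordinatewise squared error [14], and up to logarithms for general linear images of boxes and related sets [15]. Polyhedral estimators are nearly optimal for certain structured sets and norms [16]. For arbitrary function classes and clean labels, Hu *et al.* [17] characterize a related estimation problem by covering numbers, with a gap that is polynomial in the accuracy.

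Our contributions are the following:

1) We show that the price of loss correction is $\mathcal O(C\log n)$, with no structural assumption on the hypothesis class or the flip matrix. For symmetric losses, minimizing a corrected loss is also a nearly minimax learning rule.
2) We show that the worst-case price for two classes is $\Theta(\log n)$. For symmetric noise, we determine its order at every sample size and flip rate, except in one range where a factor $\log\log n$ remains.
3) We give a polynomial-time centroid estimator that is minimax up to a factor depending only on $C$. Under symmetric binary noise, it is never worse than the unbiased estimator. This answers the efficiency question of [1] in terms of mean squared error.

## 2 Risk Estimation under Noisy Labels

The features $\mathbf x_1,\dots,\mathbf x_n$ are fixed and known. The clean labels $\mathbf y\in[C]^n$, with $C\ge2$, are unknown and arbitrary. We observe independent noisy labels $\tilde y_i\in[M]$ with $P(\tilde y_i=j\mid y_i=c)=\eta_{cj}$. The flip matrix $\boldsymbol\eta$ is known and has no zero column. It need not be square or invertible.

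Let $Y$ be uniform on $[C]$, and let $\widetilde Y$ be its noisy version. Their maximal correlation $\rho\in[0,1]$ is the largest standard deviation of $\mathbb E[f(Y)\mid\widetilde Y]$ over functions $f$ of unit variance. For two classes and a symmetric flip rate $\eta<1/2$, we have $\rho=1-2\eta$. We write
$$L=\log_2(2+\rho^2n).$$

Let $\mathcal H$ be a finite hypothesis class and let $\ell$ be any real-valued loss. Finiteness is only a convenience. Our bounds do not involve $|\mathcal H|$, and a class with bounded losses on the dataset is approximated arbitrarily well by a finite one. The clean empirical risk is
$$\hat{\mathcal R}(h,\mathbf y)=\frac1n\sum_{i=1}^n\ell(h(\mathbf x_i),y_i).$$

A *risk estimator* is any function $\widetilde{\mathcal R}(h,\tilde{\mathbf y})$. A learner chooses $h$ after seeing the data, so we measure the error uniformly:
$$\mathrm{Err}(\widetilde{\mathcal R})=\max_{\mathbf y}\ \mathbb E\max_{h\in\mathcal H}\big|\widetilde{\mathcal R}(h,\tilde{\mathbf y})-\hat{\mathcal R}(h,\mathbf y)\big|.\tag{1}$$
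A *loss correction* is a risk estimator of the form
$$\widetilde{\mathcal R}(h,\tilde{\mathbf y})=\frac1n\sum_{i=1}^n\tilde\ell_i(h,\tilde y_i).\tag{2}$$
The corrected loss $\tilde\ell_i$ may depend on $\boldsymbol\eta$, on $\mathcal H$ and on all the features, but it sees only one noisy label.

We denote by $\mathcal E_{\rm all}$ the minimum of Eq. (1) over all risk estimators, and by $\mathcal E_{\rm lc}$ its minimum over loss corrections. The price of loss correction is $\mathcal E_{\rm lc}/\mathcal E_{\rm all}$.

## 3 The Proposed Estimators

### 3.1 Optimally Biased Loss Correction

The error of Eq. (2) is convex in the numbers $\tilde\ell_i(h,j)$, and we take the correction that minimizes it. To see what this correction does, define
$$\mathrm{Bias}=\max_{\mathbf y,h}|\mathbb E\widetilde{\mathcal R}-\hat{\mathcal R}|,\qquad \mathrm{Fluct}=\max_{\mathbf y}\mathbb E\max_h|\widetilde{\mathcal R}-\mathbb E\widetilde{\mathcal R}|.$$
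Jensen's inequality and the triangle inequality give
$$\tfrac13(\mathrm{Bias}+\mathrm{Fluct})\le\mathrm{Err}\le\mathrm{Bias}+\mathrm{Fluct}.\tag{3}$$

For labels in $\{\pm1\}$ and symmetric noise, write $\ell(h(\mathbf x_i),y)=a_i(h)+y\,b_i(h)$. The unbiased correction is $a_i(h)+\tilde y\,b_i(h)/\rho$. Replacing $b(h)$ in this formula by a surrogate $b'(h)$ creates the bias $\max_h\|b(h)-b'(h)\|_1/n$. In return, the factor $1/\rho$ multiplies only the fluctuation of the surrogate class, which can be much simpler than $\mathcal H$.

### 3.2 Centroid Estimator

Consider a centroid $\hat\mu(\mathbf y)=\sum_i\phi_i(y_i)$, where the maps $\phi_i:[C]\to\mathbb R^d$ are known. This covers the binary centroid $\frac1n\sum_iy_i\mathbf x_i$ and the multi-class centroid $\frac1n\sum_i\mathbf x_i\mathbf e_{y_i}^\top$ of [1].

The singular value decomposition of the conditional expectation operator gives centered orthonormal functions $f_1,\dots,f_{C-1}$ of $Y$, functions $\tilde f_a$ of $\widetilde Y$, and numbers $\rho_a\in[0,1]$ such that
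$$\mathbb E[f_a(Y)\mid\widetilde Y]=\rho_a\tilde f_a(\widetilde Y),\qquad\mathbb E[\tilde f_a(\widetilde Y)\mid Y]=\rho_af_a(Y).$$
The $\tilde f_a$ with $\rho_a>0$ are centered and orthonormal, and we set the others to zero. Also, $\sum_af_a(c)^2=C-1$ for every class $c$.

Let $f(\mathbf y)$ and $\tilde f(\tilde{\mathbf y})$ be the vectors with entries $f_a(y_i)$ and $\tilde f_a(\tilde y_i)$, indexed by pairs $(i,a)$. Let $\mathbf P$ be diagonal with entries $\rho_a$, and let $\mathbf X$ have columns $\mathbb E[f_a(Y)\phi_i(Y)]$. Then $\hat\mu(\mathbf y)=\mu_0+\mathbf Xf(\mathbf y)$, where $\mu_0=\sum_i\mathbb E\phi_i(Y)$. We solve
$$\min_{\mathbf G,\lambda}\ \mathrm{tr}\big(\mathbf G(\mathbf I-\mathbf P^2)\mathbf G^\top\big)+\sum_{i=1}^n\lambda_i\quad\text{s.t.}\quad(\mathbf{GP}-\mathbf X)^\top(\mathbf{GP}-\mathbf X)\preceq\mathrm{diag}(\lambda_i\mathbf I_{C-1}).\tag{4}$$
The first term controls the variance and the second controls the squared bias. By Schur complements, Eq. (4) is a semidefinite program of polynomial size.

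**Algorithm 1** Centroid estimation.

1. **Input:** the maps $\phi_i$, the flip matrix $\boldsymbol\eta$, and the noisy labels $\tilde{\mathbf y}$.
2. Compute $f_a$, $\tilde f_a$, $\mathbf P$, $\mathbf X$ and $\mu_0$.
3. Solve Eq. (4) for $\mathbf G$. This step uses no labels.
4. **Output:** $\tilde\mu=\mu_0+\mathbf G\tilde f(\tilde{\mathbf y})$.

## 4 Theoretical Analyses

Section 4.1 compares the proposed estimators with all other estimators. Section 4.2 does the same for the resulting classifiers, and Section 4.3 shows that the logarithmic factor is sharp. The longer proofs are in the supplementary material at the end.

### 4.1 Statistical Efficiency

**Theorem 1.** *For every dataset, hypothesis class, loss and flip matrix,*
$$\mathcal E_{\rm all}\le\mathcal E_{\rm lc}\le32\,C\,(L+16)\,\mathcal E_{\rm all}.$$

Thus procedures that combine noisy labels nonlinearly, such as filtering or relabeling, can improve the worst-case error of the best loss correction by at most a factor $\mathcal O(C\log n)$. Together with Eq. (3), the theorem also identifies the minimax error of every hypothesis class, up to this factor, as the smallest possible value of $\mathrm{Bias}+\mathrm{Fluct}$.

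The proof starts from a prior on the labels that defeats every loss correction. A nonlinear estimator may still do well under this prior, so we replace the prior by the law of its posterior mean, and repeat. Each replacement halves the signal energy. The signal is exhausted after about $L$ steps, and one of the priors along the way must be hard for every estimator.

For the centroid, let $\mathcal M=\min_{\mu'}\max_{\mathbf y}\mathbb E\|\mu'(\tilde{\mathbf y})-\hat\mu(\mathbf y)\|_2^2$, where $\mu'$ ranges over all estimators.

**Theorem 2.** *For every dataset and flip matrix, Algorithm 1 satisfies*
$$\max_{\mathbf y}\mathbb E\|\tilde\mu-\hat\mu(\mathbf y)\|_2^2\le56\,C^2\mathcal M.$$
*For two classes and symmetric noise with $\rho>0$, its mean squared error at every $\mathbf y$ is at most that of the unbiased estimator.*

Under symmetric binary noise, the estimators of [1], [6], [7] are scalar multiples of the noisy centroid. No such estimator has a comparable guarantee.

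**Proposition 1.** *There are binary problems with symmetric noise on which every scalar multiple of $\frac1n\sum_i\tilde y_i\mathbf x_i$ has worst-case mean squared error $\Omega(\sqrt n)\,\mathcal M$. This holds even if the scalar depends on the data.*

### 4.2 Performance Bound

Suppose now that the clean labels are independent, with unknown probabilities $\theta_{ic}=P(y_i=c)$. Put $\mathcal R(h,\theta)=\mathbb E\hat{\mathcal R}(h,\mathbf y)$. The minimax excess risk is
$$\mathcal E_{\rm exc}=\inf_{\hat h}\sup_\theta\Big(\mathbb E\mathcal R(\hat h,\theta)-\min_{h\in\mathcal H}\mathcal R(h,\theta)\Big),$$
where $\hat h$ ranges over all randomized rules that map noisy labels to $\mathcal H$. A loss is *symmetric* if $\sum_c\ell(h(\mathbf x),c)$ does not depend on $h$. Examples are the 0-1 loss and the mean absolute error [3].

**Theorem 3.** *For every dataset, hypothesis class, symmetric loss and flip matrix, there is a corrected loss for which any minimizer $\hat h$ of Eq. (2) satisfies*
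$$\sup_\theta\Big(\mathbb E\mathcal R(\hat h,\theta)-\min_h\mathcal R(h,\theta)\Big)\le8\,C\,(L+15)\,\mathcal E_{\rm exc}.$$

For the squared loss with a linear model, Theorem 2 gives an efficient learner with no logarithm. Fix $\alpha>0$, and consider the clean objective $\frac1n\sum_i\|\mathbf e_{y_i}-\mathbf W^\top\mathbf x_i\|_2^2+\alpha\|\mathbf W\|_{\rm F}^2$. Let $\Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top+\alpha\mathbf I$.

**Corollary 1.** *Run Algorithm 1 with $\phi_i(c)=\frac1n\Sigma^{-1/2}\mathbf x_i\mathbf e_c^\top$, and output $\mathbf W=\Sigma^{-1/2}\tilde\mu$. Its expected suboptimality in the clean objective, maximized over $\mathbf y$, is at most $56C^2$ times that of any rule for choosing $\mathbf W$.*

Indeed, the suboptimality of any $\mathbf W$ equals $\|\Sigma^{1/2}\mathbf W-\hat\mu(\mathbf y)\|_{\rm F}^2$, so the learning and estimation problems coincide.

### 4.3 Tightness

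Consider two classes and symmetric noise with $0<\rho<1$. Let $\mathrm{Price}(n,\rho)$ be the supremum of $\mathcal E_{\rm lc}/\mathcal E_{\rm all}$ over all problems with $n$ examples and $\mathcal E_{\rm all}>0$.

**Theorem 4.** *There is an absolute constant $A$ such that*
$$\frac1A\max\left\{\min\Big(L,\frac1{\sqrt\rho}\Big),\ \min\Big(\frac L{\log_2(2/\rho)},\frac1\rho\Big)\right\}\le\mathrm{Price}(n,\rho)\le A\min\Big(L,\frac1\rho\Big).$$
*The lower bound holds with the squared loss and with the logistic loss.*

The price is therefore $\Theta(L)$ when $L\le\rho^{-1/2}$. In particular, it is $\Theta(\log n)$ throughout the range $n^{-1/3}\le\rho\le(\log_2n)^{-2}$.

When $L\ge\rho^{-1}\log_2(2/\rho)$, the price is $\Theta(1/\rho)$. So at a fixed flip rate $\eta$, there are problems on which a nonlinear estimator beats every loss correction by a factor of order $1/(1-2\eta)$. Between these two regimes, the bounds differ by a factor $\mathcal O(\log\log n)$.

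## 5 Extension to Inexact Flip Rates

In practice, flip rates are estimated and may vary between examples. Because our results allow singular matrices, they cover this situation as well. Suppose that each example has its own unknown flip matrix in the convex hull of known matrices $\boldsymbol\eta^{(1)},\dots,\boldsymbol\eta^{(K)}$. Take all worst cases over these matrices as well as over $\mathbf y$.

**Corollary 2.** *In this model, the displayed bounds of Theorems 1 and 2 hold with $CK$ in place of $C$ and $\log_2(2+n)$ in place of $L$.*

To see this, note that the expected error of any estimator is affine in the flip matrix of each example. The worst case is thus attained when every example uses one of the $\boldsymbol\eta^{(k)}$. We then apply both estimators with the pair $(c,k)$ as the clean label, letting the loss and the centroid depend only on $c$.

## 6 Conclusion and Future Work

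For a fixed number of classes, optimally biased loss correction is within a logarithmic factor of the best risk estimator on every problem. This factor is necessary in general, but it becomes a constant for the centroid, where the estimator can also be computed efficiently.

Three problems remain: 1) We have not determined the best dependence on $C$; 2) The corrections in Theorems 1 and 3 come from convex programs that can be exponentially large, and efficient versions for neural networks would be valuable; and 3) Theorem 4 concerns risk estimation, and we do not know whether the logarithm in Theorem 3 is necessary.

# Supplementary Material

## A The Main Lemma

Let $\Theta$ be the set of $n\times C$ row-stochastic matrices. We identify a labeling with its one-hot matrix, and let $\Pi\in\Theta$ have all entries $1/C$. Under $\theta\in\Theta$, the one-hot matrix $\widetilde{\mathbf Y}$ of noisy labels has independent rows and mean $\theta\boldsymbol\eta$. We call its law $P_\theta$. Inner products of matrices are entrywise.

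Put $p_j=\frac1C\sum_c\eta_{cj}>0$, and define
$$\mathcal U=\Big\{u\in\mathbb R^{n\times C}:u\mathbf 1=0,\ |u_{ic}|\le\tfrac1{2C}\Big\},\qquad\|u\|_\eta^2=\sum_{i,j}\frac{(u\boldsymbol\eta)_{ij}^2}{p_j}.$$
For $u\in\mathcal U$, we have $\Pi+u\in\Theta$ and $(u\boldsymbol\eta)_{ij}/p_j=\mathbb E[Cu_{iY}\mid\widetilde Y=j]$. Using the definition of $\rho$, and bounding KL divergence by $\chi^2$ divergence in each row, we obtain
$$|(u\boldsymbol\eta)_{ij}|\le p_j/2,\qquad\mathrm{KL}(P_{\Pi+u}\|P_\Pi)\le\|u\|_\eta^2\le\rho^2n/4.\tag{5}$$

A *prior* is a finitely supported random element $U$ of $\mathcal U$. We write $U^+=\mathbb E[U\mid\widetilde{\mathbf Y}]$, where $\widetilde{\mathbf Y}$ is drawn from $P_{\Pi+U}$. Since $\mathcal U$ is convex, $U^+$ is again a prior.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^{n\times C}$ be finite and contain $0$, and put $F(u)=\max_{k\in\mathcal K}\langle k,u\rangle$. Suppose that $\mathbb EF(U)-\mathbb EF(U^+)\le\Gamma$ for every prior $U$. Then there are matrices $g_k\in\mathbb R^{n\times M}$ such that, for all $\theta\in\Theta$,*
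$$\mathbb E_\theta\max_{k\in\mathcal K}\big|\langle g_k,\widetilde{\mathbf Y}\rangle-\langle k,\theta\rangle\big|\le4C(L+15)\Gamma.\tag{6}$$

*Proof.* Each $\theta$ imposes a closed condition on the functions $\widetilde{\mathbf Y}\mapsto\langle g_k,\widetilde{\mathbf Y}\rangle$. The condition at $\Pi$ is compact, because $P_\Pi$ has full support. It therefore suffices to treat an arbitrary finite subset $\Theta_0$ of $\Theta$. Let $\Phi$ be the minimum over $(g_k)$ of the largest left side of Eq. (6) on $\Theta_0$.

*Step 1: A prior from duality.* Consider the joint laws of $(\theta,\widetilde{\mathbf Y},k,s)$ with $\theta\in\Theta_0$, $k\in\mathcal K$ and $s\in\{\pm1\}$, under which $\widetilde{\mathbf Y}$ has law $P_\theta$ given $\theta$. These laws form a polytope, and
$$\Phi=\min_{(g_k)}\ \max_{\text{laws}}\ \mathbb E\big[s\langle k,\theta\rangle-s\langle g_k,\widetilde{\mathbf Y}\rangle\big].$$
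By linear programming duality, some such law satisfies $\mathbb E[s\widetilde{\mathbf Y}\mid k]=0$ and $\Phi=\mathbb E[s\langle k,\theta\rangle]$. Summing a row of the first identity gives $\mathbb E[s\mid k]=0$.

Put $V=\mathbb E[s\theta\mid k]$. Its rows sum to zero and its entries lie in $[-1,1]$. Let $U_0=\pm V/(2C)$, with an independent uniform sign. Then $U_0$ is a prior. Since $F$ is nonnegative and positively homogeneous,
$$\Phi=\mathbb E\langle k,V\rangle\le\mathbb EF(V)\le4C\,\mathbb EF(U_0).\tag{7}$$

We claim that $U=U_0$ satisfies
$$\ln\mathbb Ee^{\langle\lambda,U\boldsymbol\eta\rangle}\le\frac18\sum_{i,j}p_j\lambda_{ij}^2\qquad\text{whenever }\max_{i,j}|\lambda_{ij}|\le2.\tag{8}$$
Indeed, $V\boldsymbol\eta=\mathbb E[s(\theta\boldsymbol\eta-\widetilde{\mathbf Y})\mid k]$. Jensen's inequality gives
$$\mathbb Ee^{\langle\lambda,U_0\boldsymbol\eta\rangle}\le\mathbb E\cosh\sum_iZ_i,\qquad Z_i=\frac{\lambda_{i\tilde y_i}-\mathbb E_\theta\lambda_{i\tilde y_i}}{2C}.$$
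Given $\theta$, the $Z_i$ are independent and centered, with $|Z_i|\le1$. Hence $\mathbb E_\theta e^{\pm Z_i}\le\exp(\mathbb E_\theta Z_i^2)$. Since $(\theta\boldsymbol\eta)_{ij}\le Cp_j$, we also have $\mathbb E_\theta Z_i^2\le\frac1{4C}\sum_jp_j\lambda_{ij}^2$. This proves Eq. (8).

*Step 2: Taking the posterior mean halves the energy.* Suppose that a prior $U$ satisfies Eq. (8). By Jensen's inequality, so does $U^+$. Fix $\widetilde{\mathbf Y}$ and take $\lambda_{ij}=4(U^+\boldsymbol\eta)_{ij}/p_j$, which is allowed by Eq. (5). We apply the variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ to the posterior and the prior, as in [18]. It gives
$$4\|U^+\|_\eta^2=\langle\lambda,U^+\boldsymbol\eta\rangle\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+2\|U^+\|_\eta^2.$$
The expectation of the KL term is the mutual information. Hence, by Eq. (5),
$$2\,\mathbb E\|U^+\|_\eta^2\le I(U;\widetilde{\mathbf Y})\le\mathbb E\,\mathrm{KL}(P_{\Pi+U}\|P_\Pi)\le\mathbb E\|U\|_\eta^2.$$

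*Step 3: Signals of small energy.* Let $u\in\mathcal U$ have $\|u\|_\eta\le1/2$, and let $U$ be $u$ times a uniform sign. Then $U^+=\beta u$, where $\beta$ is the posterior mean of the sign. We have $\mathbb E\beta=0$. By Eq. (5) and Pinsker's inequality, $\mathbb E|\beta|=\mathrm{TV}(P_{\Pi+u},P_{\Pi-u})\le1/\sqrt2$. Thus
$$\Gamma\ge\tfrac12(1-\mathbb E|\beta|)\big(F(u)+F(-u)\big)\ge F(u)/7.$$
By homogeneity, $F(u)\le7\Gamma(1+2\|u\|_\eta)$ for every $u\in\mathcal U$.

*Step 4: Iteration.* Define $U_{t+1}=U_t^+$ and take $T=\lceil L\rceil$. Step 2 and Eq. (5) give $\mathbb E\|U_T\|_\eta^2\le1/4$, so Step 3 gives $\mathbb EF(U_T)\le14\Gamma$. Each iteration decreases $\mathbb EF$ by at most $\Gamma$. Hence $\mathbb EF(U_0)\le(L+15)\Gamma$, and Eq. (7) completes the proof. ∎

## B Proof of Theorem 1

Lemma 1 concerns label probabilities, while Theorem 1 concerns realized labels. The following comparison connects the two.

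**Lemma 2.** *Let $(Z_i)$ and $(Z_i')$ be finite sequences of independent, finitely valued random variables. Suppose that the law of each $Z_i'$ is at most $a$ times the law of $Z_i$, where $a>1$. Let $r_i$ be vector-valued functions with $\mathbb Er_i(Z_i)=0$. Then, in any norm,*
$$\mathbb E\Big\|\sum_i\big(r_i(Z_i')-\mathbb Er_i(Z_i')\big)\Big\|\le a\,\mathbb E\Big\|\sum_ir_i(Z_i)\Big\|.$$

*Proof.* Independently for each $i$, realize $Z_i$ as $Z_i'$ with probability $1/a$, and otherwise as an independent draw from the remaining mass. The conditional mean of $r_i(Z_i)$ given all the $Z'$ is $r_i(Z_i')/a$ plus a constant. It has mean zero, so it equals $(r_i(Z_i')-\mathbb Er_i(Z_i'))/a$. Now apply Jensen's inequality. ∎

Regard $\hat{\mathcal R}(\cdot,\mathbf y)=\sum_i\ell_i(y_i)$ as a vector in $\mathbb R^{\mathcal H}$ with the maximum norm. Write $\mathcal E=\mathcal E_{\rm all}$, and let $\widetilde{\mathcal R}$ attain this error. Define
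$$m_i(j)=\mathbb E[\ell_i(Y)\mid\widetilde Y=j],\quad m=\sum_im_i(\tilde y_i),\quad r_i=\ell_i(y_i)-m_i(\tilde y_i),\quad r=\sum_ir_i.$$
Under $\Pi$, each $r_i$ is centered and $m$ is the posterior mean of $\hat{\mathcal R}$. By Jensen's inequality and the triangle inequality, a posterior mean has at most twice the expected error of any estimator. Hence
$$\mathbb E_\Pi\|r\|\le2\mathcal E.\tag{9}$$
Apply Lemma 2 to the pairs $(y_i,\tilde y_i)$, with $a=3/2$ and with $a=C$. For every $u\in\mathcal U$ and every labeling $\mathbf y$, this gives
$$\mathbb E_{\Pi+u}\|r-\mathbb E_{\Pi+u}r\|\le3\mathcal E,\qquad\mathbb E_{\mathbf y}\|r-\mathbb E_{\mathbf y}r\|\le2C\mathcal E.\tag{10}$$

Let $k_h$ be the matrix whose $(i,c)$ entry is coordinate $h$ of $\mathbb E[r_i\mid y_i=c]$. Then $\mathbb E_\theta r=(\langle k_h,\theta\rangle)_h$, and $\langle k_h,\Pi\rangle=0$. Since $\widetilde{\mathcal R}-m=(\widetilde{\mathcal R}-\hat{\mathcal R})+r$, the statistic $\widetilde{\mathcal R}-m$ estimates $(\langle k_h,u\rangle)_h$ with expected error at most $4\mathcal E$ under $\Pi+u$.

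Take $\mathcal K=\{0\}\cup\{\pm k_h:h\in\mathcal H\}$, so that $F$ is a seminorm. The same property of posterior means shows that every prior satisfies
$$\mathbb EF(U)-\mathbb EF(U^+)\le\mathbb EF(U-U^+)\le8\mathcal E.$$
Lemma 1 now provides a vector $G=(\langle g_{k_h},\widetilde{\mathbf Y}\rangle)_h$ with $\mathbb E_{\mathbf y}\|G-\mathbb E_{\mathbf y}r\|\le32C(L+15)\mathcal E$ for all $\mathbf y$.

The estimator $m+G$ has the form of Eq. (2), and
$$m+G-\hat{\mathcal R}=(G-\mathbb E_{\mathbf y}r)-(r-\mathbb E_{\mathbf y}r).$$
By Eq. (10), its error is at most $32C(L+16)\mathcal E$. ∎

## C Proofs of Theorem 2 and Proposition 1

We build a prior from a dual solution, as in [15], and bound it coordinatewise, in the spirit of semidefinite rounding [19]. The rounding is smooth, which allows us to use the van Trees argument [20].

*Upper bound.* Let $\mathrm{OPT}$ be the value of Eq. (4), and write $\mathbf B=\mathbf{GP}-\mathbf X$. The squared bias is $\|\mathbf Bf(\mathbf y)\|_2^2\le(C-1)\sum_i\lambda_i$. The variance contributed by an example with a given label is at most $C$ times its average over the $C$ labels. These averages sum to at most $\mathrm{tr}(\mathbf G(\mathbf I-\mathbf P^2)\mathbf G^\top)$. The mean squared error is therefore at most $C\cdot\mathrm{OPT}$.

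For symmetric binary noise, the variance does not depend on the labels, so the error is at most $\mathrm{OPT}$. The choice $\mathbf G=\mathbf X/\rho$, $\lambda=0$ is feasible, and its objective value is the error of the unbiased estimator. This proves the last claim of Theorem 2. It remains to show that $\mathrm{OPT}\le56C\mathcal M$.

*Duality.* For fixed $\mathbf G$, semidefinite duality shows that the least feasible $\sum_i\lambda_i$ equals the maximum of $\mathrm{tr}(\mathbf{BQB}^\top)$ over all $\mathbf Q\succeq0$ whose $n$ diagonal blocks have trace one. These matrices form a compact convex set. By the minimax theorem, one of them satisfies
$$\mathrm{OPT}=\inf_{\mathbf G}\Big[\mathrm{tr}\big(\mathbf G(\mathbf I-\mathbf P^2)\mathbf G^\top\big)+\|(\mathbf{GP}-\mathbf X)\mathbf Q^{1/2}\|_{\rm F}^2\Big].\tag{11}$$

Under uniform labels, the posterior mean of $\hat\mu$ is $m=\mu_0+\mathbf{XP}\tilde f(\tilde{\mathbf y})$. The residual $r=\hat\mu-m$ satisfies
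$$\mathbb E_\Pi\|r\|_2^2=\mathrm{tr}\big(\mathbf X(\mathbf I-\mathbf P^2)\mathbf X^\top\big)\le\mathcal M.$$
Put $\mathbf Z=\mathbf X(\mathbf I-\mathbf P^2)\mathbf Q^{1/2}$ and $\mathbf N=\mathbf I+\frac12\mathbf Q^{1/2}\mathbf P^2\mathbf Q^{1/2}$. Substituting $\mathbf G=\mathbf{XP}+\mathbf G'$ in Eq. (11), and solving the resulting ridge regression, gives
$$\mathrm{OPT}\le2\mathcal M+\min_{\mathbf G'}\big[2\|\mathbf G'\|_{\rm F}^2+\|\mathbf G'\mathbf{PQ}^{1/2}-\mathbf Z\|_{\rm F}^2\big]=2\mathcal M+\mathrm{tr}(\mathbf{ZN}^{-1}\mathbf Z^\top).\tag{12}$$

*The prior.* Let $z$ be a standard Gaussian vector with density $\varphi$. Let $\sigma_{ia}^2$ be the diagonal entries of $\mathbf Q$, and put $\kappa=1/(2\sqrt C)$. Define
$$t_{ia}=\kappa\sigma_{ia}\sin\big((\mathbf Q^{1/2}z)_{ia}/\sigma_{ia}\big),$$
with $t_{ia}=0$ if $\sigma_{ia}=0$. Given $z$, draw the labels independently with
$$P(y_i=c)=\frac1C\Big(1+\sum_at_{ia}f_a(c)\Big).$$
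By Cauchy–Schwarz, the expression in parentheses lies in $[1/2,3/2]$.

Given $z$, the residual $r$ is a sum of independent terms. Its mean is $\psi(z)=\mathbf X(\mathbf I-\mathbf P^2)t$, and its variance is at most $\frac32\mathcal M$. If $\mu'$ is a minimax estimator, then $e=\mu'-m-\psi(z)$ satisfies
$$\mathbb E\|e\|_2^2\le\big(1+\sqrt{3/2}\big)^2\mathcal M\le5\mathcal M.\tag{13}$$

*The information bound.* The Jacobian of $t$ is $\kappa\mathbf D\mathbf Q^{1/2}$, where $\mathbf D$ is a diagonal matrix of cosines of standard Gaussian variables. Hence $\mathbb E\nabla\psi=\kappa\exp(-1/2)\mathbf Z$.

Given $z$, the law of $\tilde y_i$ has density $1+\sum_at_{ia}\rho_a\tilde f_a\ge1/2$ with respect to $p$. The Fisher information for $t$ is thus at most $2\mathbf P^2$. Since $\mathbf D\mathbf P^2\mathbf D\preceq\mathbf P^2$, the information for $z$ is at most $2\kappa^2\mathbf Q^{1/2}\mathbf P^2\mathbf Q^{1/2}$.

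The joint score $s=\nabla_z\ln[\varphi(z)P(\tilde{\mathbf y}\mid z)]$ therefore satisfies $\mathbb Ess^\top\preceq\mathbf N$. Integration by parts gives $\mathbb E[es^\top]=\mathbb E\nabla\psi$. Projecting each coordinate of $e$ onto the span of the coordinates of $s$, we get
$$\mathbb E\|e\|_2^2\ge\kappa^2\exp(-1)\,\mathrm{tr}(\mathbf{ZN}^{-1}\mathbf Z^\top).$$
By Eq. (13), the trace is at most $55C\mathcal M$. Eq. (12) now gives $\mathrm{OPT}\le56C\mathcal M$. ∎

*Proof of Proposition 1.* Take $\beta=n^{1/4}\ge8$, $\rho=1/\beta$ and $\mathbf x_i=(1,\beta\mathbf e_i)\in\mathbb R^{1+n}$. We multiply all centroids by $n$. The estimator $(\sum_i\tilde y_i/\rho,\mathbf 0)$ has mean squared error at most $2n^{3/2}$.

Now let every clean label be $+1$, and consider $a\sum_i\tilde y_i\mathbf x_i$. By Chebyshev's inequality, $|\sum_i\tilde y_i|\le2\rho n$ with probability at least $1/2$. On this event, if $|a|\le\beta/4$, the first coordinate has error at least $n/2$. If $|a|>\beta/4$, the other coordinates have total squared error at least $n\beta^2(\beta/4-1)^2\ge n^2/64$. The mean squared error is thus at least $n^2/128$. ∎

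## D Proof of Theorem 3

Fix $h_0\in\mathcal H$, and let $k_h$ have entries $[\ell(h_0(\mathbf x_i),c)-\ell(h(\mathbf x_i),c)]/n$. The set $\mathcal K=\{k_h:h\in\mathcal H\}$ contains $0$, and symmetry of the loss gives $\langle k_h,\Pi\rangle=0$.

Under $\Pi+u$, the excess risk of $h$ is $F(u)-\langle k_h,u\rangle$. For any prior $U$ and any learner $\hat h$,
$$\mathbb E\langle k_{\hat h},U\rangle=\mathbb E\langle k_{\hat h},U^+\rangle\le\mathbb EF(U^+).$$
Hence Lemma 1 applies with $\Gamma=\mathcal E_{\rm exc}$.

The corrected risk $-\langle g_{k_h},\widetilde{\mathbf Y}\rangle$ then estimates $\mathcal R(h,\theta)-\mathcal R(h_0,\theta)$ with expected uniform error at most $4C(L+15)\mathcal E_{\rm exc}$. The expected excess risk of its minimizer is at most twice this amount. ∎

## E Proof of Theorem 4

Labels lie in $\{\pm1\}$ in this section, and all implied constants are absolute. Given $\mathbf y$, the entries of $\xi=\tilde{\mathbf y}-\rho\mathbf y$ are independent and centered. Each has variance $1-\rho^2$ and lies in an interval of length two.

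### E.1 Upper Bound

Theorem 1 gives the bound $\mathcal O(L)$. For the other bound, use the notation of Section B and write $\ell_i(y)=a_i+yb_i$. Then $r_i=b_i(y_i-\rho\tilde y_i)$, and the unbiased correction has error vector $\rho^{-1}\sum_ib_i\xi_i$.

This vector equals $-\rho^{-2}(r-\mathbb E_{\mathbf y}r)$. If $\rho\ge1/2$, Eq. (10) bounds its expected norm by $8\mathcal E/\rho$.

If $\rho<1/2$, conditioning on $\mathbf y$ in Eq. (9) gives $\mathbb E_\Pi\|\sum_ib_iy_i\|\le2\mathcal E/(1-\rho^2)$. The law of $\tilde y_i$ given $y_i$ is at most $1+\rho$ times the uniform law. Lemma 2 therefore gives $\mathbb E_{\mathbf y}\|\sum_ib_i\xi_i\|\le4\mathcal E$. In both cases, the price is at most $8/\rho$.

### E.2 The Hard Problem

The hypotheses will be paths in a tree. A path that follows the noise accumulates error at every level, as in classical lower bounds for suprema of processes [21]. A nonlinear estimator avoids this by estimating the Fourier weight below each node, a device borrowed from [22]. We also need the following form of the Johnson bound from coding theory.

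**Lemma 3.** *Consider words of length $D$ over an alphabet of size $B$, any two of which agree in at most a fraction $1/B+\epsilon^2$ of the positions. Let $\omega_{la}\ge0$ satisfy $\sum_a\omega_{la}\le1$ for every position $l$. Then at most $\epsilon^{-2}$ of the words $(a_l)$ satisfy*
$$\frac1D\sum_l\omega_{la_l}>\frac1{BD}\sum_{l,a}\omega_{la}+2\epsilon.$$

*Proof.* Suppose that $N$ words do, and let $N_{la}$ count those with symbol $a$ at position $l$. By Cauchy–Schwarz,
$$4N^2\epsilon^2\le\Big(\frac1D\sum_{l,a}\omega_{la}(N_{la}-N/B)\Big)^2\le\frac1D\sum_{l,a}(N_{la}-N/B)^2\le N+N^2\epsilon^2.\qquad∎$$

The price is at least one, so we may assume that $\rho\le1/2$. Fix integers $J\ge1$ and $q\ge2$, and put
$$w=\lceil\log_2\rho^{-2}\rceil,\qquad D_k=J^2q^{6k+1}\quad(0\le k\le J).$$

*The dataset.* There is a cell $(k,l)$ for each $1\le k\le J$ and $1\le l\le D_k$. Each cell has $2^w$ examples, so there are at most $\rho^{-2}q^{11J}$ examples in total.

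Index the rows $\chi_S$ of a Hadamard matrix of order $2^w$ by strings $S\in\{\pm1\}^w$. For the labels $\mathbf y_{kl}$ of a cell, put $\hat y_{kl}(S)=2^{-w}\langle\mathbf y_{kl},\chi_S\rangle$. Then $\sum_S\hat y_{kl}(S)^2=1$.

*The hypotheses.* A *path* is a sequence $b=(b_1,\dots,b_J)$ of *steps* $b_k\in\{\pm1\}^{D_k}$. Its prefix of length $j$ is denoted by $b^j$. There are at most $e^{D_j}$ prefixes of length $j$.

For each cell and each nonempty prefix $v$, we choose below a sign $c_{kl}(v)$. With the convention that $c_{kl}(b^j)=1$ for $j\le0$, define
$$S_{kl}(b)=\big(c_{kl}(b^{k-1}),\dots,c_{kl}(b^{k-w})\big),\qquad T_k(b)=\frac1{D_k}\sum_lb_{kl}\,\hat y_{kl}(S_{kl}(b)).$$
The quantity to be estimated for the path $b$ is
$$\hat{\mathcal R}(b,\mathbf y)=\sum_{k=1}^JT_k(b).\tag{14}$$
This is linear in $\mathbf y$. Up to a common scale, it is therefore the label-dependent part of the squared or logistic risk of a real-valued hypothesis. The label-independent part is known and affects neither $\mathcal E_{\rm lc}$ nor $\mathcal E_{\rm all}$.

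*The signs.* Let $v=b^j$, where $j\ge0$ and $i=k-j\in[1,w]$. The last $w-i+1$ entries of $S_{kl}(b)$ depend only on $v$. We call them the *address* of $v$ in cell $(k,l)$. For all such $j,k$, and all distinct prefixes $v,v'$ of length $j$, we require two conditions:

(i) We have $c_{kl}(v)=c_{kl}(v')$ for at most a fraction $1/2+q^{-2i}$ of the indices $l$.

(ii) If $k>w$ and $v,v'$ differ within their first $k-w$ steps, their addresses agree for at most a fraction $2^{i-1-w}+q^{-2i}$ of the indices $l$.

For independent uniform signs, Hoeffding's inequality bounds the failure probability of each requirement by $\exp(-2D_kq^{-4i})\le e^{-8D_j}$. The total failure probability is at most $2J^2e^{-6J^2}<1$. We fix signs that meet all the requirements.

### E.3 Every Loss Correction Has Error at Least $J/7$

On binary labels, a loss correction has the form $\widetilde{\mathcal R}(b,\tilde{\mathbf y})=\gamma_b+\langle g_b,\tilde{\mathbf y}\rangle$. Let $\Phi$ be its error.

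Let $\mathbf y^b$ be the labeling that equals $b_{kl}\chi_{S_{kl}(b)}$ on each cell. Then $\hat{\mathcal R}(b,\mathbf y^b)=J$. The bias is at most $\Phi$ at both $\mathbf y^b$ and $-\mathbf y^b$, so
$$|\gamma_b|+|\rho\langle g_b,\mathbf y^b\rangle-J|\le\Phi.\tag{15}$$

Now draw $\mathbf y$ uniformly, so that $\tilde{\mathbf y}$ is also uniform. Choose a path level by level, setting $b_{kl}=\mathrm{sign}\langle\tilde{\mathbf y}_{kl},\chi_{S_{kl}(b)}\rangle$ and breaking ties with independent fair coins. This is possible because $S_{kl}(b)$ depends only on the earlier steps.

Conditioning on the resulting path imposes one sign condition in each cell. By exchangeability within the cell, after multiplying by $\mathbf y^b$ entrywise,
$$\mathbb E[\tilde{\mathbf y}\mid b]=\alpha\mathbf y^b,\qquad\mathbb E[\mathbf y\mid b]=\rho\alpha\mathbf y^b,$$
where $\alpha$ is the expected absolute average of $2^w$ uniform signs. Khintchine's inequality gives $2^{-w/2}/\sqrt3\le\alpha\le2^{-w/2}$, so $1/\sqrt6\le\alpha/\rho\le1$. Using Eq. (15), we obtain
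$$\Phi\ge\mathbb E[\widetilde{\mathcal R}(b,\tilde{\mathbf y})-\hat{\mathcal R}(b,\mathbf y)]=\mathbb E[\gamma_b+\alpha\langle g_b,\mathbf y^b\rangle]-\rho\alpha J\ge\frac\alpha\rho(1-\rho^2)J-\Phi.$$
Hence $\mathcal E_{\rm lc}\ge J/7$.

### E.4 A Better Nonlinear Estimator

We show that
$$\mathcal E_{\rm all}=\mathcal O(1+J\delta),\qquad\text{where }\delta^2=\min_{1\le i\le w}(2^{i-w}+q^{-i}).\tag{16}$$
Fix any clean labeling $\mathbf y$.

*Weights.* For a prefix $v$ of length $j=k-i$ with $1\le i\le w$, define
$$W_k(v)=\frac1{D_k}\sum_l\sum_S\hat y_{kl}(S)^2,$$
where the inner sum is over the $2^{i-1}$ strings that end with the address of $v$ in cell $(k,l)$. These weights are at most one, and they do not increase when $v$ is extended. By Cauchy–Schwarz, $T_k(b)^2\le W_k(b^j)$.

Let $\hat z_{kl}(S)=2^{-w}\langle\tilde{\mathbf y}_{kl},\chi_S\rangle/\rho$. The vector $\hat z-\hat y$ is an orthogonal transform of $\xi$, multiplied by $\kappa=2^{-w/2}/\rho\le1$. Replacing $\hat y^2$ by $\hat z^2-\kappa^2(1-\rho^2)$ in $W_k(v)$ gives an unbiased estimate $\widetilde W_k(v)$.

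The Hanson–Wright inequality [23] implies the following. For an orthogonal projection $\mathbf H$ of rank $r$ and any $t>0$, with probability at least $1-2e^{-t}$,
$$\big|\|\mathbf H\xi\|_2^2-\mathbb E\|\mathbf H\xi\|_2^2\big|=\mathcal O(\sqrt{rt}+t).$$
Apply this with $r=2^{i-1}D_k$ and $t=3D_j$, and bound the term that is linear in $\xi$ by Hoeffding's inequality. A union bound over prefixes shows that, with probability at least $1-4J^2e^{-2J^2}$, all the estimates satisfy
$$|\widetilde W_k(v)-W_k(v)|=\mathcal O\Big(\sqrt{2^iD_j/D_k}\Big)\le A_0q^{-i},\tag{17}$$
where $A_0$ is an absolute constant.

*The estimator.* Define
$$\beta_k(b)^2=\min\Big\{1,\ \min_{1\le i\le\min(w,k)}\big[\widetilde W_k(b^{k-i})+A_0q^{-i}\big]_+\Big\}.$$
Replacing $\hat y$ by $\hat z$ in $T_k(b)$ gives an unbiased estimate $T_k(b)+N_k(b)$. We clip this estimate to $[-\beta_k(b),\beta_k(b)]$ and sum over $k$.

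The total error is always at most $2J$. When Eq. (17) holds, $T_k(b)$ lies in the clipping interval, so the error at level $k$ is at most
$$\min\{|N_k(b)|,\,2\beta_k(b)\}.\tag{18}$$

*Two small families of prefixes.* The next definitions depend only on $\mathbf y$, and are used only in the analysis.

Call step $j$ of a path *special* if, for some level $k$ with $1\le k-j\le w-1$,
$$W_k(b^j)>\tfrac12W_k(b^{j-1})+2q^{-(k-j)}.$$
Otherwise call it *ordinary*. For fixed $b^{j-1}$ and $k$, split the weight of $b^{j-1}$ in each cell according to the next sign of the address. Lemma 3 and condition (i) allow at most $q^{2(k-j)}$ choices of $b_j$ that satisfy this inequality. Summing over $k$, each prefix has at most $q^{3J}$ special next steps.

Call a prefix of length $k-w\ge1$, where $k\le J$, an *anchor* if for some $1\le i\le w$ it has an extension $v$ of length $k-i$ with
$$W_k(v)>2^{i-1-w}+2q^{-i}.$$
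The empty prefix is also an anchor. For fixed $k$ and $i$, choose one such extension of each anchor that has one, and apply Lemma 3 to their addresses using condition (ii). Summing over $i$, there are at most $q^{3J}$ anchors of each length.

*The noise on these families.* For $1\le j\le k$, let $\mathcal V_{kj}$ consist of the prefixes of length $k$ whose steps after $j$ are all special. Let $\mathcal V_{k0}$ consist of the prefixes of length $k$ that either extend to an anchor or are formed by an anchor followed by special steps. The counts above give $|\mathcal V_{kj}|\le e^{4D_j}$ for $0\le j\le k$.

The noise $N_k(b)$ depends on the path only through $b^k$. Hoeffding's inequality gives $P(|N_k(b)|>t)\le2e^{-D_kt^2/2}$. Hence, with probability at least $1-4J^2e^{-4J^2}$,
$$|N_k(b)|\le4\sqrt{D_j/D_k}\le4\cdot8^{-(k-j)}\qquad\text{whenever }b^k\in\mathcal V_{kj}.\tag{19}$$

*The total error.* Assume Eqs. (17) and (19), and fix any path $b$. Let $j_0$ be the length of its longest prefix that is an anchor. We split the levels into three ranges.

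1) If $k\le j_0$, then $b^k\in\mathcal V_{k0}$. By Eq. (19), these levels contribute $\mathcal O(1)$ in total.

2) If $k>j_0+w$, then $b^{k-w}$ is not an anchor. Eq. (17) gives $\beta_k(b)=\mathcal O(\delta)$, so these levels contribute $\mathcal O(J\delta)$.

3) Suppose that $j_0<k\le j_0+w$. Let $a_j$ count the ordinary steps in $(j_0,j]$. The definition of an ordinary step and the monotonicity of the weights give
$$W_k(b^j)\le2^{-a_j}+4\cdot2^{-(k-j)}\qquad(j_0\le j<k).$$
If $a_k\ge1$, take $j=k-\lceil a_k/2\rceil$, for which $a_j\ge\lfloor a_k/2\rfloor$. Eq. (17) then gives $\beta_k(b)=\mathcal O(2^{-a_k/4})$. This bound is trivial if $a_k=0$.

In the third range, let $s_k$ count the consecutive special steps at the end of $(j_0,k]$. Eq. (19) gives $|N_k(b)|\le4\cdot8^{-s_k}$. Different levels have different pairs $(a_k,s_k)$. Bounding the minimum in Eq. (18) by the geometric mean, this range contributes
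$$\mathcal O\Big(\sum_{a,s\ge0}2^{-a/8}\,8^{-s/2}\Big)=\mathcal O(1).$$

The event that Eq. (17) or Eq. (19) fails adds at most $2J\cdot8J^2e^{-2J^2}=\mathcal O(1)$ to the expected error. This proves Eq. (16).

### E.5 Choice of Parameters

Sections E.3 and E.4 give a price of $\Omega(\min\{J,1/\delta\})$. We may pad the dataset with examples on which all hypotheses vanish. This changes neither optimal error, because their noisy labels can be averaged out of any estimator. We can therefore take
$$J=\left\lfloor\frac{\log_2(\rho^2n)}{11\log_2q}\right\rfloor.$$

For $q=2$, the choice $i=\lfloor w/2\rfloor$ in Eq. (16) gives $\delta^2\le3\rho$. The price is then $\Omega(\min\{L,\rho^{-1/2}\})$.

For $q=2^w$, the choice $i=1$ gives $\delta^2\le3\rho^2$. The price is then $\Omega(\min\{L/\log_2(2/\rho),\rho^{-1}\})$.

If $J<1$ for either choice, the corresponding lower bound is $\mathcal O(1)$, and it holds because the price is at least one. ∎
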